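# Optimal Sign Equivariant Embeddings for Multi-Node Prediction

Claude

*Autonomous unpublished manuscript*

## Abstract

Sign equivariant networks turn graph eigenvectors into node embeddings, from which a sign invariant decoder scores links or larger node sets. We determine how far this design can be pushed, allowing any encoder, any decoder, and any representation of the sign group as the embedding space. With all eigenvectors, the standard embeddings are universal for links. However, they cannot count the common neighbors of three nodes, even on a ten-node graph. For band-limited tasks on $m$ nodes and $k$ eigenvectors of a large graph, we show that the optimal embedding dimension is the hypergraph Turán number $T(k,m,m-1)$, up to lower order terms. With all eigenvectors of an $n$-node graph, the optimal tensor order is $\min(m-1,3)$. The optimal dimension is then asymptotic to $n$ for pairs, $n^2/4$ for triples, and $n^3/6$ for five or more nodes. For four nodes, finding the leading constant is equivalent to Turán's tetrahedron problem.

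## 1 Introduction

Many graph learning tasks ask for a prediction about a set of nodes, such as a link, a hyperedge, or a subgraph. An efficient approach embeds each node once and decodes each set from the embeddings of its members. This fails for ordinary graph networks, which give automorphic nodes equal embeddings (Srinivasan and Ribeiro, 2020).

Lim, Robinson, Jegelka and Maron (2023a) proposed a remedy. Their embeddings change sign along with the eigenvectors of the graph, and only the decoder is sign invariant. They develop this for links and suggest it for multi-node tasks in general. They also consider tensor representations of the sign group for hidden layers, find them costly, and leave open whether other representations do better. This paper asks which representations the node embeddings need.

Our first contribution is to locate the limit of their design. On graphs with simple spectrum, their embedding space and a dot product decoder represent every undirected link task. On triples the design fails, whatever the encoder and the number of channels. The strongest earlier lower bounds for these graphs concern particular message passing networks (Hordan et al., 2025) or networks bounded by a Weisfeiler–Leman test (Hordan et al., 2026). Ours hold even for encoders that can solve graph isomorphism.

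Our second contribution is to find the smallest embedding space that repairs the failure, among all representations of the sign group. The upper and lower bounds match in the leading constant, which is a Turán density (Table 1). For sets of four or more nodes, a universal embedding of a single node needs $\Theta(n^3)$ coordinates, although the whole graph is described by $\binom n2$ numbers. We also show that the Turán bound persists on graphs without symmetries when the encoder is continuous.

### 1.1 Background

Let $\mathcal G_{n,k}$ be the set of Laplacians $L$ of graphs on $[n]$, with nonnegative edge weights, whose smallest eigenvalues $0=\lambda_0<\lambda_1<\dots<\lambda_k$ are simple. Put $v_0=\mathbf 1/\sqrt n$. Let $V=[v_1,\dots,v_k]$ hold unit eigenvectors for $\lambda_1,\dots,\lambda_k$, each defined up to sign. We call $k=n-1$ the *full spectrum* case.

**Embedding spaces** are finite-dimensional real representations $W$ of $\{\pm1\}^k$. In a suitable basis, each coordinate of $W$ has a *type* $\gamma\subseteq[k]$, meaning that a sign vector $s$ multiplies it by $\prod_{a\in\gamma}s_a$. Let $\Gamma(W)$ be the set of types that occur, so $|\Gamma(W)|\le\dim W$. The *order* of $W$ is the largest size of a type.

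Sign invariant embeddings have order 0. Those of Lim et al. (2023a) have order 1, for any number of channels. The tensor power $(\mathbb R^k)^{\otimes r}$ has order $r$ when $r\le k$.

**Models** consist of an encoder and a decoder. The encoder gives embeddings $z_i=f(L,V)_i\in W$, and satisfies

$$f\big(P_\pi LP_\pi^\top,\;P_\pi V\operatorname{diag}(s)\big)_{\pi(i)}=s\cdot f(L,V)_i \tag{1}$$

for all signs $s$ and permutations $\pi$, where $P_\pi e_i=e_{\pi(i)}$. It may use the entire graph. The decoder $g:W^m\to\mathbb R$ satisfies $g(s\cdot z_1,\dots,s\cdot z_m)=g(z_1,\dots,z_m)$. The prediction for distinct nodes $i_1,\dots,i_m$ is $g(z_{i_1},\dots,z_{i_m})$. Any graph-level features passed to the decoder count as part of the embedding.

**Tasks** on $m$ nodes are continuous maps $F$ from $\mathcal G_{n,k}$ to symmetric tensors in $(\mathbb R^n)^{\otimes m}$ that commute with relabeling the nodes. Only entries with distinct indices are predicted. A task is *band-limited* if $F(L)\in\operatorname{span}(v_0,\dots,v_k)^{\otimes m}$ for all $L$. With the full spectrum, every task is band-limited. An example for any $k$ is the spectral common neighbor score

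$$\mathrm{CN}(L)_{i_1,\dots,i_m}=\sum_{l=1}^n\prod_{t=1}^m (VV^\top)_{i_t,l}.$$

**Universality** of $W$ means that continuous models with embeddings in $W$ approximate every band-limited task uniformly on every compact subset of $\mathcal G_{n,k}$. Let $D_m(n,k)$ be the least dimension of a universal $W$.

**Turán numbers.** Let $T(k,c,r)$ be the least size of a family of $r$-subsets of $[k]$ such that every $c$-subset contains a member. The limit $\tau(c,r)=\lim_{k\to\infty}T(k,c,r)/\binom kr$ exists (see Keevash, 2011). Clearly $\tau(2,1)=\tau(3,3)=1$, and Mantel's theorem gives $\tau(3,2)=1/2$.

## 2 Sign Equivariance Beyond Link Prediction

This section studies embeddings of order 1. Proofs are in Appendix A.

### 2.1 Links

For links, one channel per eigenvector is enough.

**Proposition 1.** *Let $k=n-1$, and let $W=\mathbb R^n$ have the types $\emptyset,\{1\},\dots,\{k\}$. For every 2-node task $F$ there is a continuous encoder with $F(L)_{i,j}=\langle z_i,z_j\rangle$ for all $i\ne j$.*

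Theorem 2 will show that this dimension is asymptotically optimal.

### 2.2 Triples

Call tuples $(i_1,\dots,i_m)$ and $(j_1,\dots,j_m)$ *pairwise automorphic* if, for all $p,q$, some automorphism sends $(i_p,i_q)$ to $(j_p,j_q)$.

**Proposition 2.** *Every model of order at most 1 gives pairwise automorphic tuples the same prediction. There is an unweighted ten-node graph with simple Laplacian spectrum and two pairwise automorphic triples, exactly one of which has a common neighbor.*

The graph has nodes $1,2,3,4$ and six nodes $p_{ab}$, for $1\le a<b\le4$. Its edges are as follows:

- each $p_{ab}$ is joined to $a$ and $b$;
- the nodes $1,2,3,4$ form a cycle in this order;
- each of $p_{12},p_{34}$ is joined to each of $p_{13},p_{24}$;
- $p_{12}$ is joined to $p_{34}$.

The triple $(p_{12},p_{13},p_{14})$ has the common neighbor 1, while $(p_{12},p_{13},p_{23})$ has none.

**Source of the failure.** The automorphisms of this graph flip eigenvectors subject to a parity constraint. The decoder must ignore all flips, including those that violate the constraint. Coordinates of higher order can tell the decoder about the constraint, and the next section determines how many are needed.

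## 3 Optimal Embedding Spaces

Table 1 summarizes the results of this section.

*Table 1: Least order and least dimension of a universal embedding space.*

| Eigenvectors | Set size | Order | Dimension, up to a factor $1+o(1)$ |
|---|---|---|---|
| first $k$, large graphs | $m\ge3$ | $m-1$ | $T(k,m,m-1)$ |
| all | $m=2$ | 1 | $n$ |
| all | $m=3$ | 2 | $\frac12\binom n2$ |
| all | $m=4$ | 3 | $\tau(4,3)\binom n3$ |
| all | $m\ge5$ | 3 | $\binom n3$ |

### 3.1 Embeddings from a Truncated Spectrum

A band-limited task is a linear combination of products of $m$ eigenvectors. The coefficient of each product can be stored at any one of the $m$ nodes, in a coordinate indexed by the other $m-1$ eigenvectors. It therefore suffices that each $m$-set of eigenvectors contain one available type.

**Proposition 3.** *For $k\ge m\ge3$, there is an embedding space of order $m-1$ and dimension $T(k,m,m-1)+O_m(k^{m-2})$ that represents every band-limited $m$-node task exactly, using a continuous encoder and a fixed multilinear decoder.*

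The proof is in Appendix B.1. No representation of the sign group improves the leading term, even for the single task $\mathrm{CN}$ on unweighted graphs.

**Theorem 1.** *Let $k\ge m\ge3$ and $n\ge2^{m+2}k^2$. Suppose that $|\Gamma(W)|<T(k,m,m-1)$, or that $W$ has order less than $m-1$. Then some unweighted graph in $\mathcal G_{n,k}$ has two $m$-tuples that receive equal predictions from every model, although their $\mathrm{CN}$ scores are nonzero and opposite. Consequently,*

$$T(k,m,m-1)\le D_m(n,k)\le T(k,m,m-1)+O_m(k^{m-2}).$$

Appendix C gives the proof. It finds an $m$-set of eigenvectors that $W$ fails to cover, and builds a graph with a parity constraint on exactly that set.

### 3.2 Embeddings from the Full Spectrum

When all eigenvectors are available, the required order stops growing at three. The reason is that the third moment of the rows of an orthogonal matrix determines those rows.

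**Proposition 4.** *Let $k=n-1$. There is a single continuous encoder, of order at most 3 and dimension $\binom{n+2}3+2n-1$, from which every task on any number of nodes can be decoded exactly and continuously on each compact set of graphs.*

See Appendix B.2 for the proof. Our main result says that Propositions 1, 3 and 4 together are optimal for every $m$.

**Theorem 2.** *Fix $m\ge2$ and let $k=n-1$. For large $n$, the least order of a universal embedding space is $\min(m-1,3)$. As $n\to\infty$,*

$$D_m(n,n-1)=(1+o(1))\cdot\begin{cases} n & m=2,\\ \frac12\binom n2 & m=3,\\ \tau(4,3)\binom n3 & m=4,\\ \binom n3 & m\ge5.\end{cases}$$

*The lower bounds hold for the number of distinct types, and also for discontinuous models.*

Turán's tetrahedron conjecture states that $\tau(4,3)=4/9$. It is therefore equivalent to the statement $D_4(n,n-1)\sim\frac2{27}n^3$. It is known that $0.438\le\tau(4,3)\le4/9$ (Razborov, 2010; see Jeong et al., 2026, for recent progress).

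The lower bound is harder than Theorem 1, because the model can now use the signs of every eigenvector of the gadget that enforces the constraint. In Appendix D we spread the constraint over an $m\times3$ grid. A type that detects it must involve $m-1$ rows or all three columns, which explains the order $\min(m-1,3)$. We then pad the graph with symmetries that make almost all larger types vanish, and order the eigenvectors at random. Hypergraph supersaturation gives the sharp constant.

### 3.3 Graphs without Symmetries

The graphs above have automorphisms, whereas most graphs have none. Excluding symmetric graphs does not remove the bound of Theorem 1.

**Theorem 3.** *Let $k\ge m\ge3$ and $n\ge2^{m+2}k^2+2mk^{m-1}$. There are a compact set $\mathcal K\subset\mathcal G_{n,k}$ of weighted graphs without nontrivial automorphisms, and a $\delta>0$, with the following property. If $\dim W<T(k,m,m-1)$, then every model whose encoder is continuous over $\mathcal K$ has error at least $\delta$ on $\mathrm{CN}$ somewhere in $\mathcal K$.*

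No Lipschitz bound is assumed. The proof, in Appendix E, uses a Borsuk–Ulam argument to find an asymmetric graph that the encoder treats as symmetric.

## 4 Related Work

**Multi-node representations.** Srinivasan and Ribeiro (2020) relate structural representations of node sets to random positional embeddings. Labeling tricks obtain maximally expressive set representations by encoding the graph again for each query (Wang et al., 2025). The method of Lim et al. (2023a) needs neither sampling nor repeated encoding. Their work separates order 0 from order 1 on links. Theorems 1 and 2 give the rest of this hierarchy and its cost in dimension.

**Expressive power of spectral networks.** SignNet (Lim et al., 2023b) produces embeddings of order 0. Hordan et al. (2025) show that natural sign invariant and sign equivariant message passing networks are incomplete on graphs with simple spectrum. Hordan et al. (2026) extend this to every level of the Weisfeiler–Leman hierarchy, and give a complete canonicalization. Those lower bounds concern graph-level separation and disappear for a strong enough encoder. Our gadgets are variants of the parity construction of Cai, Fürer and Immerman (1992). Assigning new eigenvalues to obtain a simple spectrum from such a construction, as we do in Appendix D, appears in Hordan et al. (2026).

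**Symmetry constraints on features.** That equivariant features inherit the symmetries of their input is well known (Smidt et al., 2021). Cen et al. (2024) use this to show the need for high-degree rotation representations. Whether pairs determine the orbits of tuples is a question of relational complexity (Cherlin, 2016). Proposition 4 uses the uniqueness of orthogonal tensor decompositions (see Anandkumar et al., 2014). Wagstaff et al. (2022) use the Borsuk–Ulam theorem to bound the latent dimension of set networks.

## 5 Conclusion

We characterized the embedding spaces needed for multi-node prediction with a sign equivariant encoder and a sign invariant decoder. With the full spectrum, the space chosen by Lim et al. (2023a) is universal and asymptotically optimal for links. Larger node sets require higher order embeddings, whose optimal size is governed by Turán numbers.

**Limitations and Future Work.** Our results are worst-case statements, and we do not optimize the size of the errors. The hard graphs in Theorems 2 and 3 are weighted, and we do not know whether Theorem 2 holds for unweighted graphs. The dimension bounds assume that $W$ is fixed before the graph is seen. Methods that break the symmetry, by sampling signs or by choosing canonical signs for a sign-dependent decoder, fall outside our model. Finally, the encoders in Propositions 1 and 3 evaluate the task, so these results bound the embedding size and say nothing about the cost of computing it.

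## A Links and Triples

### A.1 Embeddings of Symmetric Graphs

An automorphism $\pi$ of $L\in\mathcal G_{n,k}$ preserves each eigenspace. Hence $P_\pi V=V\operatorname{diag}(s^\pi)$ for some sign vector $s^\pi$.

**Lemma 1.** *Every encoder satisfies $z_{\pi(i)}=s^\pi\cdot z_i$. In particular, if $\pi(i)=i$ and $\prod_{a\in\gamma}s^\pi_a=-1$, then all coordinates of $z_i$ of type $\gamma$ vanish.*

*Proof.* Apply (1) with $s=s^\pi$. The input on the left side is then $(L,V)$. ∎

### A.2 Proof of Proposition 1

The matrix $U=[v_0,V]$ is orthogonal. Let $z_i$ be row $i$ of

$$Z=\big(F(L)+\|F(L)\|_{\mathrm{op}}I\big)^{1/2}U.$$

The positive semidefinite square root is continuous and commutes with conjugation by permutation matrices. So this is a continuous encoder. Off the diagonal, $ZZ^\top$ agrees with $F(L)$. ∎

### A.3 Proof of Proposition 2

**Pairwise automorphic tuples.** By Lemma 1, $z_{i_p}$ and $z_{j_p}$ agree in all coordinates of type $\emptyset$. For $a\in[k]$, let $x_a$ list the coordinates of type $\{a\}$ in $z_{i_1},\dots,z_{i_m}$, and let $y_a$ do the same for the other tuple.

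Each entry of $x_ax_a^\top$ involves at most two nodes. The automorphism for that pair multiplies both factors by the same sign. Thus $x_ax_a^\top=y_ay_a^\top$, and so $y_a=s_ax_a$ for some $s_a\in\{\pm1\}$. The vector $s$ maps the first tuple of embeddings to the second, so the predictions agree.

**The example.** The permutations $(12)(34)$, $(13)(24)$ and $(14)(23)$ act on the graph by automorphisms. The identity matches positions 1 and 2 of the two triples. The permutation $(12)(34)$ matches positions 1 and 3, and $(13)(24)$ matches positions 2 and 3.

It remains to compute the spectrum. For each split $ab|cd$ of $\{1,2,3,4\}$, the Laplacian preserves the span of $e_a+e_b-e_c-e_d$ and $e_{p_{ab}}-e_{p_{cd}}$. For the splits $13|24$, $12|34$ and $14|23$, it acts by

$$\begin{pmatrix}7&-1\\-2&4\end{pmatrix},\qquad\begin{pmatrix}5&-1\\-2&6\end{pmatrix},\qquad\begin{pmatrix}5&-1\\-2&2\end{pmatrix}.$$

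These contribute the eigenvalues $(11\pm\sqrt{17})/2$, $4$, $7$ and $(7\pm\sqrt{17})/2$.

The remaining eigenvectors are constant on each of the sets $\{1,2,3,4\}$, $\{p_{13},p_{24}\}$, $\{p_{12},p_{34}\}$ and $\{p_{14},p_{23}\}$. Their values are $(1,1,1,1)$, $(0,1,1,-2)$, $(3,-2,-2,-2)$ and $(0,1,-1,0)$, with eigenvalues $0,2,5,6$. All ten eigenvalues are distinct. ∎

## B Universal Embeddings

### B.1 Proof of Proposition 3

Expand the task as

$$F(L)=\sum_{\mathbf a\in\{0,\dots,k\}^m}\hat F_{\mathbf a}\;v_{a_1}\otimes\dots\otimes v_{a_m}.$$

The coefficients are continuous in $(L,V)$, symmetric in $\mathbf a$, and unchanged by relabeling nodes. A sign change multiplies $\hat F_{\mathbf a}$ by $s_{a_1}\cdots s_{a_m}$, where $s_0=1$.

Take a family of $(m-1)$-sets attaining $T(k,m,m-1)$. Add to it every multiset of size $m-1$ from $\{0,\dots,k\}$ that contains 0 or a repeated element. The resulting family $\mathcal B$ has size $T(k,m,m-1)+O_m(k^{m-2})$.

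Let $\nu(\mathbf a)$ count the positions of $\mathbf a$ whose deletion leaves a multiset in $\mathcal B$. We have $\nu(\mathbf a)\ge1$. Indeed, if the entries are distinct and nonzero, this is the Turán property. Otherwise, since $m\ge3$, we can delete a position while keeping a zero or a repetition.

The embedding of node $i$ has the coordinates

$$x_{i,a}=v_a(i)\quad(0\le a\le k),\qquad y_{i,B}=\sum_{a=0}^k\frac{\hat F_{(B,a)}}{\nu(B,a)}\,v_a(i)\quad(B\in\mathcal B).$$

A sign change multiplies $y_{i,B}$ by $\prod_{b\in B}s_b$, because the additional factor $s_a$ occurs twice. So this is an encoder of the stated order and dimension. Define

$$g(z_{i_1},\dots,z_{i_m})=\sum_{t=1}^m\ \sum_{(b_p)_{p\ne t}}y_{i_t,B}\prod_{p\ne t}x_{i_p,b_p},$$

where the inner sum runs over ordered tuples whose multiset $B$ lies in $\mathcal B$. Every summand is multilinear and sign invariant. After substituting the embeddings, the product $v_{a_1}(i_1)\cdots v_{a_m}(i_m)$ appears $\nu(\mathbf a)$ times, each time with coefficient $\hat F_{\mathbf a}/\nu(\mathbf a)$. The sum is therefore $F(L)_{i_1,\dots,i_m}$. ∎

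### B.2 Proof of Proposition 4

Let $U_1,\dots,U_n$ be the rows of $U=[v_0,V]$, and let $\Psi=\sum_lU_l^{\otimes3}$. Define

$$z_i=\big(\lambda_1,\dots,\lambda_{n-1},\ U_i,\ (\Psi_{abc})_{a\le b\le c}\big).$$

This is a continuous encoder of the stated order and dimension.

The rows form an orthonormal basis. So for a unit vector $x$,

$$\langle\Psi,x^{\otimes3}\rangle=\sum_l\langle U_l,x\rangle^3\le\sum_l\langle U_l,x\rangle^2=1,$$

with equality exactly when $x$ is a row. Hence $\Psi$ determines the set of rows.

Suppose two queries $(L,V,\mathbf i)$ and $(L',V',\mathbf i')$ have the same tuple of embeddings. Then $U'=P_\pi U$ for some $\pi$. The eigenvalues agree, so $L'=P_\pi LP_\pi^\top$. The rows are distinct, so $\mathbf i'=\pi(\mathbf i)$. Every task thus takes equal values on the two queries.

Over a compact set of graphs, the queries with all choices of signs form a compact set. The map from queries to tuples of embeddings is then a quotient map onto its image. So the task factors through a continuous function on this image, and that function is sign invariant. Extend it to $W^m$ by Tietze's theorem and average over signs. ∎

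## C Lower Bound for a Truncated Spectrum

We prove Theorem 1. Its upper bound is Proposition 3.

**An uncovered set.** There is an $m$-set $M\subseteq[k]$ such that

$$M\notin\Gamma(W)\quad\text{and}\quad M\setminus\{a\}\notin\Gamma(W)\ \text{ for all }a\in M. \tag{2}$$

If the order is less than $m-1$, any $M$ works. Otherwise, collect the types of size $m-1$, together with one $(m-1)$-subset of each type of size $m$. This gives fewer than $T(k,m,m-1)$ sets, so some $M$ contains none of them.

**The graph.** Put $\Delta=2^m$ and $\ell_a=\Delta(2k+1-a)$. Build a graph $G'$ from three parts.

1. For each $a\in[k]$, *block* $a$ is a complete bipartite graph with nodes $(a,j,y)$. Here $j\in[\ell_a]$, and $y\in\{\pm1\}$ gives the side. Write $u_a^y=(a,1,y)$.
2. For each $x\in\{\pm1\}^M$ with $\prod_ax_a=1$, there is a *parity node* $x$, joined to $u_a^{x_a}$ for all $a\in M$.
3. The first two parts use $\Delta(3k^2+k+\frac12)<2^{m+2}k^2$ nodes. The remaining nodes are isolated.

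Let $G_M$ be the complement of $G'$. The group

$$H=\Big\{h\in\{\pm1\}^k:\prod_{a\in M}h_a=1\Big\}$$

acts on both graphs by the automorphisms $(a,j,y)\mapsto(a,j,h_ay)$ and $x\mapsto(h_ax_a)_{a\in M}$.

**The eigenvectors.** Write the Laplacian of $G'$ as $L'=L_1+L_2$, where $L_1$ comes from the block edges and $L_2$ from the edges at parity nodes.

The largest eigenvalues of $L_1$ are $2\ell_1>\dots>2\ell_k=(2k+2)\Delta$. They are simple and spaced by $2\Delta$, and all other eigenvalues are at most $2k\Delta$. The eigenvector $w_a$ for $2\ell_a$ equals $y$ at $(a,j,y)$ and vanishes elsewhere, so $P_hw_a=h_aw_a$.

The edges in $L_2$ form a graph of maximum degree at most $2^{m-1}$, so $0\preceq L_2\preceq\Delta I$. By Weyl's inequalities, the $a$-th largest eigenvalue $\mu_a$ of $L'$ is simple, and it is the only eigenvalue in $[2\ell_a,2\ell_a+\Delta]$.

Both $L_1$ and $L_2$ preserve the subspace $\{v:P_hv=h_av\text{ for all }h\in H\}$, which contains $w_a$. Weyl's inequalities on this subspace give an eigenvalue in the same interval. Hence the unit eigenvector $v_a$ for $\mu_a$ satisfies

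$$P_hv_a=h_av_a\qquad(h\in H). \tag{3}$$

The Laplacian of $G_M$ equals $nI-L'$ on $\mathbf 1^\perp$, and $\mu_1\le(4k+1)\Delta<n$. So it lies in $\mathcal G_{n,k}$, with eigenvectors $v_1,\dots,v_k$ in this order.

**The scores.** Since $m\ge3$, for any $a\ne b$ in $[k]$ some $h\in H$ has $h_a=-1$ and $h_b=1$. By (3), $v_a$ vanishes on every other block and on the isolated nodes. For $a\in M$, equation (3) also gives $v_a(u_a^y)=y\alpha_a$ and $v_a(x)=x_a\beta_a$ for some constants $\alpha_a,\beta_a$.

The eigenvalue equation for $L'$ at a parity node gives $\alpha_a=(m-\mu_a)\beta_a$, where $\mu_a>m$. If either constant were zero, both would be, and then $L_2v_a=0$. This would make $v_a$ a multiple of $w_a$, contradicting $\alpha_a=0$. Therefore

$$\mathrm{CN}_{(u_a^{y_a})_{a\in M}}=2^{m-1}\prod_{a\in M}y_a\alpha_a\beta_a\ne0.$$

Fix $b\in M$. Let $I_0=(u_a^+)_{a\in M}$, and obtain $I_1$ by replacing $u_b^+$ with $u_b^-$. These tuples have opposite nonzero scores.

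**The predictions.** By Lemma 1 and (3),

$$z_{h(i)}=h\cdot z_i\qquad\text{for all }h\in H\text{ and }i\in\{u_a^\pm:a\in M\}. \tag{4}$$

The stabilizer of $u_a^+$ is $\{h\in H:h_a=1\}$. It acts trivially only on the types $\emptyset$, $\{a\}$, $M$ and $M\setminus\{a\}$. By (2) and (4), the embedding of $u_a^+$ is supported on the types $\emptyset$ and $\{a\}$.

Let $s$ flip only the sign $b$. Then $s$ fixes the embedding of $u_a^+$ for $a\in M\setminus\{b\}$. On the embedding of $u_b^+$ it acts like any $h\in H$ with $h_b=-1$, and so produces the embedding of $u_b^-$. Every decoder thus gives $I_0$ and $I_1$ the same prediction. ∎

## D Lower Bound for the Full Spectrum

We prove Theorem 2. The upper bounds are Proposition 1 for $m=2$, Proposition 3 for $m=3,4$, and Proposition 4 for $m\ge5$.

Put $k=n-1$ and $r=\min(m-1,3)$. Let $c=m$ if $m\le4$, and $c=3$ otherwise. We must show that a universal $W$ has order at least $r$ and at least $(\tau(c,r)-o(1))\binom kr$ types. Throughout, $n$ is large and implied constants depend only on $m$.

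### D.1 The Graphs

**The core.** Give $\mathbb F_2^{m\times3}$ the entrywise inner product. Let $J$ be the all-ones matrix. Let $R_t$ and $C_j$ be the indicators of row $t$ and column $j$. A *line* is a row or a column. Let

$$H=\{h\in\mathbb F_2^{m\times3}:\langle h,J\rangle=0\}.$$

Each matrix $x$ represents the character $h\mapsto(-1)^{\langle h,x\rangle}$ of $H$. The only other matrix representing it is $x+J$.

The core has the following disjoint classes of nodes, for $t\in[m]$ and $j\in[3]$. The group $H$ acts on each class by translation. The last column lists the characters of $H$ that occur in the Fourier basis of functions on the class.

| Class | Nodes | Translation by $h$ | Characters |
|---|---|---|---|
| $\mathcal Q_t$ | $b\in\mathbb F_2$ | $\langle h,R_t\rangle$ | $0,R_t$ |
| $\mathcal R_t$ | $\xi\in\mathbb F_2^3$ | row $t$ of $h$ | matrices supported in row $t$ |
| $\mathcal C_j$ | $\eta\in\mathbb F_2^m$ | column $j$ of $h$ | matrices supported in column $j$ |
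| $\mathcal P$ | $\zeta\in\mathbb F_2^3$ with $\sum_j\zeta_j=0$ | $(\langle h,C_j\rangle)_j$ | $0,C_1,C_2,C_3$ |

Every character that occurs has a representative supported in one line. We add the following edges:

- $b\in\mathcal Q_t$ is joined to $\xi\in\mathcal R_t$ when $b=\sum_j\xi_j$;
- $\xi\in\mathcal R_t$ is joined to $\eta\in\mathcal C_j$ when $\xi_j=\eta_t$;
- $\eta\in\mathcal C_j$ is joined to $\zeta\in\mathcal P$ when $\sum_t\eta_t=\zeta_j$.

All edges between the same two classes get the same positive weight, and different pairs of classes get different weights. Then $H$ acts by automorphisms. Write $q_t^b$ for node $b$ of $\mathcal Q_t$, and put

$$I_0=(q_1^0,q_2^0,\dots,q_m^0),\qquad I_1=(q_1^1,q_2^0,\dots,q_m^0).$$

**The padding.** Add isolated nodes to reach $n$ nodes, and let $L_0$ be the resulting Laplacian. Divide these nodes into $p=\lceil k^{0.9}\rceil$ blocks of size two and at most $1+\log_2n$ further blocks whose sizes are powers of two. Identify each block with a vector space over $\mathbb F_2$. Let $Y$ be the direct product of their translation groups. Then $H\times Y$ acts by automorphisms of $L_0$.

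**Lemma 2.** *No automorphism of $L_0$ maps the set $I_0$ to the set $I_1$.*

*Proof.* The set of edge weights at a node identifies its class, so automorphisms preserve classes. The zero elements of any two joined classes are adjacent. Their images $b_t,\xi^t,\eta^j,\zeta$ under an automorphism therefore satisfy

$$\sum_tb_t=\sum_{t,j}\xi^t_j=\sum_{t,j}\eta^j_t=\sum_j\zeta_j=0.$$

For $I_1$, the left side would be 1. ∎

**The eigenvectors.** The matrix $L_0$ and the permutation matrices of $H\times Y$ are symmetric, commute, and preserve $\mathbf 1^\perp$. Choose an orthonormal basis $\mathcal E$ of $\mathbf 1^\perp$ consisting of common eigenvectors.

Call $w\in\mathcal E$ *special* if $H$ acts nontrivially on it. The number $N$ of special vectors depends only on $m$. For each special $w$, choose a line and a representative $x(w)$ of its character that is supported in this line. Put $x(w)=0$ for the other vectors.

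Let $\kappa(w)$ be the character by which $Y$ acts on $w$. The Fourier bases of the blocks give the following facts.

- **(P1)** Special vectors are supported on the core, so they have $\kappa(w)=1$.
- **(P2)** Each nontrivial character of $Y$ occurs at most once. The trivial character occurs $O(k^{0.9})$ times, since $Y$ has $O(k^{0.9})$ orbits.
- **(P3)** For each of the $p$ blocks of size two, exactly one vector of $\mathcal E$ is negated by swapping that block.

For any ordering $v_1,\dots,v_k$ of $\mathcal E$, define

$$L=\sum_{a=1}^k\Big(n+\frac an\Big)v_av_a^\top. \tag{5}$$

This matrix has zero row sums and differs from $nI-\mathbf 1\mathbf 1^\top$ by less than 1 in operator norm. Its off-diagonal entries are therefore negative, and $L\in\mathcal G_{n,n-1}$. The group $H\times Y$ acts by automorphisms of $L$. Since $L$ has simple spectrum and shares an eigenbasis with $L_0$, the matrix $L_0$ is a polynomial in $L$. Hence Lemma 2 also holds for $L$.

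### D.2 Useful Types

Fix an ordering. For a type $\gamma$, put $x(\gamma)=\sum_{a\in\gamma}x(v_a)$ and $\kappa(\gamma)=\prod_{a\in\gamma}\kappa(v_a)$. Call $\gamma$ *useful* if

$$\kappa(\gamma)=1\quad\text{and}\quad x(\gamma)\in\{J,\,J+R_1,\dots,J+R_m\}.$$

**Lemma 3.** *If for some ordering no type of $W$ is useful, then $W$ is not universal, even with discontinuous models.*

*Proof.* Consider the graph (5) for this ordering. The node $q_t^0$ is fixed by $Y$ and by all $h$ orthogonal to $J$ and $R_t$. By Lemma 1, its embedding is supported on types with $\kappa(\gamma)=1$ and $x(\gamma)\in\{0,R_t,J,J+R_t\}$. As no type is useful, these types have $x(\gamma)\in\{0,R_t\}$.

Let $E_{tj}$ denote the matrix units, and put $s_a=(-1)^{\langle E_{11},x(v_a)\rangle}$. Then $s$ multiplies a coordinate of type $\gamma$ by $(-1)^{\langle E_{11},x(\gamma)\rangle}$. So $s$ fixes the embedding of $q_t^0$ for $t\ge2$. On the embedding of $q_1^0$ it acts like $h=E_{11}+E_{21}\in H$, which sends $q_1^0$ to $q_1^1$. By Lemma 1, $s$ maps the embeddings of $I_0$ to those of $I_1$. Every model thus gives the two tuples equal predictions.

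For distinct indices, define

$$F(L')_{i_1,\dots,i_m}=\min\big\{\|P_\pi L'P_\pi^\top-L\|_{\mathrm{op}}:\ \pi\text{ maps }\{i_1,\dots,i_m\}\text{ onto the set }I_1\big\},$$

and set the other entries to zero. This is a task. At $L$ it vanishes on $I_1$, and it is positive on $I_0$ by Lemma 2. So it cannot be approximated. ∎

Give a special vector the color $\min(i,c)$ if its line is row $i$ or column $i$. A set of special vectors is *rainbow* if their colors are distinct.

**Lemma 4.** *A useful type indexes at least $r$ special vectors. A useful type of size $r$ indexes a rainbow set of special vectors.*

*Proof.* The matrix $x(\gamma)$ contains an all-ones submatrix with $m-1$ rows and three columns. The lines of the special vectors indexed by $\gamma$ must cover it. If they omit one of these rows and one column, the entry where the two meet is uncovered. So they include $m-1$ distinct rows or all three columns. This proves the first claim.

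Now suppose $|\gamma|=r$. In the case of rows, we have $m-1\le r$, so $m\le4$ and $c=m$. Distinct rows then have distinct colors. In the case of columns, we have $r=3$ and $c\ge3$, so the three columns have distinct colors. ∎

Lemmas 3 and 4 show that a universal $W$ has order at least $r$.

### D.3 A Random Ordering

Now order $\mathcal E$ uniformly at random. We first show that larger types are rarely useful.

**Lemma 5.** *A type $\gamma$ with $|\gamma|>r$ is useful with probability $O(k^{-r-0.1})$, uniformly in $\gamma$.*

*Proof.* Let $\beta(u)$ be the probability that the characters $\kappa$ of a random $u$-subset of the $k-N$ nonspecial vectors have trivial product. We claim that

$$(u+N)^3\beta(u)=O(k^{-0.1})\qquad\text{for all }1\le u\le k-N. \tag{6}$$

First suppose $u>k^{0.2}$. The subset must avoid all $p$ vectors in (P3). So $\beta(u)\le(1-p/k)^u\le e^{-k^{0.1}}$, which gives (6).

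Next suppose $u\le k^{0.2}$, and draw the vectors in sequence. A trivial product can arise in two ways. One is that all the characters are trivial. By (P2), this has probability at most $\rho^u$ for some $\rho=O(k^{-0.1})$. The other is that some draw has a nontrivial character equal to the product of the other characters. Given the other draws, (P2) leaves at most one choice for that vector. Hence

$$\beta(u)\le\rho^u+\frac u{k-N-u+1}.$$

For large $k$ we have $\rho\le\frac12$, so $(u+N)^3\rho^u\le2\rho\,(u+N)^32^{-u}=O(\rho)$. The second term contributes $O(u^4/k)=O(k^{-0.2})$. This proves (6).

Put $d=|\gamma|$. The vectors indexed by $\gamma$ form a uniform $d$-subset of $\mathcal E$. It contains exactly $j$ special vectors with probability at most $\binom Nj(d/k)^j$. Given this event, the other vectors form a uniform subset of the nonspecial ones. By Lemma 4 and (P1),

$$\Pr[\gamma\text{ is useful}]\le\sum_{j=r}^{\min(N,d)}\binom Nj\Big(\frac dk\Big)^j\beta(d-j),$$

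where $\beta(0)=1$. A term with $j=d$ has $r+1\le d\le N$, so it is $O(k^{-r-1})$. A term with $u=d-j\ge1$ is at most $2^Nk^{-r}(u+N)^3\beta(u)$, which is $O(k^{-r-0.1})$ by (6). ∎

For types of size $r$ we use a standard theorem. Let $K_c^{(r)}(N)$ be the hypergraph with $c$ parts of size $N$, whose edges are the $r$-sets meeting $r$ different parts.

**Supersaturation for blow-ups** (Erdős, 1964; Erdős and Simonovits, 1983; see Keevash, 2011, Section 2). *For all $c\ge r\ge1$, $N\ge1$ and $\epsilon>0$, there is a $\delta>0$ such that the following holds for large $k$. Every $r$-uniform hypergraph on $[k]$ with at least $(1-\tau(c,r)+\epsilon)\binom kr$ edges contains at least $\delta k^{cN}$ copies of $K_c^{(r)}(N)$.* The case $r=1$ is immediate.

Fix $\epsilon>0$, and suppose that $|\Gamma(W)|\le(\tau(c,r)-\epsilon)\binom kr$. The $r$-sets that are not types of $W$ form a hypergraph to which this theorem applies. So a uniform random injection of the vertices of $K_c^{(r)}(N)$ into $[k]$ sends every edge outside $\Gamma(W)$ with probability at least $\delta$.

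Identify the special vectors with distinct vertices of $K_c^{(r)}(N)$, placing each in the part given by its color. Restricting the random injection to them gives the distribution of their positions in the random ordering. Hence, with probability at least $\delta$, no type of $W$ indexes a rainbow $r$-set. In that event, Lemma 4 shows that no type of $W$ of size at most $r$ is useful.

The space $W$ has at most $k^r$ larger types. By Lemma 5, the probability that any of them is useful is $O(k^{-0.1})$, which is less than $\delta$ for large $k$. So for some ordering no type of $W$ is useful. By Lemma 3, $W$ is not universal. ∎

## E Lower Bound without Graph Symmetries

We prove Theorem 3 using a known Borsuk–Ulam theorem for products of spheres (see Fadell and Husseini, 1988). We include its short proof.

**Lemma 6.** *Let $\{\pm1\}^p$ act on $(S^N)^p$ by antipodal maps on the factors. Let $X$ be a real representation with no nonzero fixed vector and $\dim X\le N$. Then every continuous equivariant map $(S^N)^p\to X$ has a zero.*

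*Proof.* The map is a section of a sum of $\dim X$ nontrivial line bundles over $(\mathbb{RP}^N)^p$. The top Stiefel–Whitney class of this sum is a product of $\dim X$ nonzero linear forms in $\mathbb F_2[t_1,\dots,t_p]/(t_1^{N+1},\dots,t_p^{N+1})$. This ring has no relations in degrees up to $N$. So the class is nonzero, and every section has a zero. ∎

Fix an $m$-set $M\subseteq[k]$. Take $G_M$, $H$, $b$, $I_0$, $I_1$ and $v_1,\dots,v_k$ from Appendix C. Put $N=2mk^{m-1}$. By the bound on $n$, the graph $G'$ has at least $N+1$ isolated nodes $o_0,\dots,o_N$, and $H$ fixes them.

**Reducing the symmetry to $H$.** Perturb the weights of $G_M$ slightly, so that all pairs of nodes have positive weight, and two pairs have equal weight exactly when they lie in the same $H$-orbit. We claim that the automorphism group is now $H$.

An automorphism $\pi$ preserves each orbit of pairs. It fixes the pairs $\{o_0,o_1\}$ and $\{o_0,o_2\}$, so it fixes $o_0$. The pairs $\{o_0,i\}$ then show that it preserves each orbit of nodes. Define $h_a$ by $\pi(u_a^+)=u_a^{h_a}$. For $j\ge2$, the pairs $\{u_a^+,(a,j,+)\}$ force $\pi(a,j,y)=(a,j,h_ay)$. The pairs $\{x,u_a^{x_a}\}$ force $\pi(x)=(h_ax_a)_{a\in M}$. So $h\in H$ and $\pi=h$.

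**Removing the symmetry.** Let $\Theta$ be a product of spheres $S^N$, one for each $a\in[k]\setminus\{b\}$. Dropping coordinate $b$ identifies $H$ with $\{\pm1\}^{k-1}$, which acts freely on $\Theta$. For $\theta\in\Theta$, add $\epsilon y\theta_{a,j}$ to the weight of $\{u_a^y,o_j\}$, for all $a\ne b$, $y=\pm1$ and $0\le j\le N$. The resulting Laplacians satisfy $P_hL_\theta P_h^\top=L_{h\theta}$.

Take the first perturbation small enough, and then $\epsilon>0$ small enough. By continuity, the following hold for all $\theta$.

- We have $L_\theta\in\mathcal G_{n,k}$, and no permutation outside $H$ is an automorphism. Since $H$ acts freely on $\Theta$, the graph has no nontrivial automorphism.
- The scores of $I_0$ and $I_1$ have opposite signs and absolute values at least some $\delta_M>0$.
- The conditions $\langle v_a(\theta),v_a\rangle>0$ select eigenvectors $V_\theta$ that depend continuously on $\theta$. By (3), they satisfy $V_{h\theta}=P_hV_\theta\operatorname{diag}(h)$.

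Let $\mathcal K$ be the union of these compact families over all $M$, and let $\delta=\min_M\delta_M$.

**Finding a hard graph.** Given $W$ with $\dim W<T(k,m,m-1)$, choose $M$ satisfying (2). Let $Z(\theta)\in W^{2m}$ list the embeddings of the nodes $u_a^\pm$, for $a\in M$, on the input $(L_\theta,V_\theta)$. Let $H$ act on $W^{2m}$ by $(hZ)_{h(i)}=h\cdot Z_i$. The map $Z$ is continuous, and it is equivariant by (1).

Project $Z$ onto the invariant complement of the $H$-fixed subspace. This complement has dimension at most $2m\dim W\le N$. By Lemma 6, there is a $\theta$ for which $Z(\theta)$ is fixed by $H$. This is exactly condition (4).

The last step of Appendix C uses only (2) and (4). So the model gives $I_0$ and $I_1$ the same prediction on $L_\theta$, and its error on one of them is at least $\delta$. ∎
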